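# Isothermal Asynchronous Forward Gradient Descent: Square-Root Dimension Dependence without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous forward gradient descent (AsyncFGD) trains a network with $d$ weights on $K$ pipelined workers, using little more memory than inference. Its convergence theorem requires a Lipschitz gradient and gives $O(dK^4\epsilon^{-4})$ iterations. We remove the smoothness assumption. Our variant, IsoFGD, perturbs the evaluation point and rounds the broadcast scalar so that the update noise has a constant temperature. Its only optimizer state is one integer.

For $K\le\sqrt d$, IsoFGD needs $O(\sqrt d\,\delta^{-1}\epsilon^{-3})$ iterations to find a Goldstein $\epsilon$-stationary point with a small tolerance $\delta$ on each weight. A logarithmic factor appears only when $d<\epsilon^{-2}$. The best earlier method gives $O(d\,\delta^{-1}\epsilon^{-3})$ for this task, using a momentum vector and fresh parameters. For $\ell_p$ tolerances with $2\le p\le\infty$, our dimension factor is $d^{1/2+1/p}$. In a high-dimensional regime, the rate is minimax optimal for function-value oracles.

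## 1 Introduction

Models deployed on phones and embedded boards often have to keep learning from local data, and memory is usually the first resource to run out. Forward gradient descent (FGD) [2] suits this setting. It measures one random directional derivative during the forward pass and stores no activations for a backward pass. Zhao, Zhang, Huo and Gu [1] pipelined FGD over $K$ modules with stale parameters. For an $L$-smooth objective with initial gap $\Delta$ and $\|\nabla f_x\|^2\le M$ for every sample $x$, their Theorem 5.6 states

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(w^t)\|^2\le\frac{2\Delta}{\gamma T}+4(d+4)L\gamma(K+K^4)M. \tag{1}$$

Smoothness fails for networks with ReLU or max-pooling layers. Without it, the standard target is Goldstein stationarity: some convex combination of gradients within distance $\delta$ has norm at most $\epsilon$. The best known method based on forward evaluations [11] maintains a momentum vector as large as the model.

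We show that a small change to AsyncFGD gives a stronger guarantee without that vector. With the number of iterations that [11] needs for a Euclidean ball of radius $\delta$, IsoFGD achieves stationarity in the inscribed cube, where each weight varies by at most $\delta/\sqrt d$. Table 1 summarizes the comparison.

| Method | Euclidean radius $\delta$ | Per-weight radius $\delta$ | Auxiliary vectors | Stale modules |
|---|---|---|---|---|
| AsyncFGD [1] | needs smoothness | needs smoothness | no | yes |
| Lin et al. [8] | $d^{3/2}\delta^{-1}\epsilon^{-4}$ | $d^{3/2}\delta^{-1}\epsilon^{-4}$ | no | no |
| Kornowski and Shamir [11] | $d\,\delta^{-1}\epsilon^{-3}$ | $d\,\delta^{-1}\epsilon^{-3}$ | yes | no |
| **IsoFGD** | $d\,\delta^{-1}\epsilon^{-3}$ | $\sqrt d\,\delta^{-1}\epsilon^{-3}$ | no | yes |

Table 1: Iterations for Lipschitz objectives with $M=\Delta=1$ and small $\delta$. Earlier per-weight entries follow by inscribing a ball in the cube. The last row assumes $K^2\le d/\epsilon$ and omits the factor $1+\log_+(1/(d\epsilon^2))$.

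## 2 Related Works

### 2.1 Forward Gradients and Asynchronous Updates

Regenerating tangents from seeds keeps memory low both for FGD [1] and for its finite-difference analogue [3]. For smooth objectives, staleness is well understood through perturbed iterates [5]. In particular, Theorem 1 of Stich, Mohtashami and Jaggi [4] yields $O(L\Delta(dM\epsilon^{-4}+K\epsilon^{-2}))$ iterations for AsyncFGD. We therefore do not claim the removal of $K^4$ in the smooth case as new.

### 2.2 Nonsmooth Nonconvex Optimization

Zhang et al. [7] gave finite-time guarantees for Goldstein's criterion [6]. With function values, Lin, Zheng and Jordan [8] obtained $O(d^{3/2}\delta^{-1}\epsilon^{-4})$, and Chen, Xu and Luo [9] obtained $O(d^{3/2}\delta^{-1}\epsilon^{-3})$. Kornowski and Shamir [11] reached $O(d\delta^{-1}\epsilon^{-3})$ through the online-to-nonconvex conversion of [10]. Matching Euclidean lower bounds are now known on balls [13] and, for a range of gaps, on the whole space [12]. We use the link between randomized smoothing and Goldstein subdifferentials from [8, 11].

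### 2.3 Langevin Methods

Zhang, Liang and Charikar [14] bound Langevin hitting times using vector fields aligned with the gradient. Balasubramanian et al. [15] use relative entropy to prove stationarity in Fisher information. Lemma 5.4 below builds on both ideas.

Zeroth-order Langevin samplers appear in [16], and [17] relates zeroth-order SGD with constant observation variance to a Gibbs law. Our update combines unbiased rounding [20] with the idea of a thermostat for gradient noise [19]. Choosing a sign from one scalar observation is also used for sampling in [18]. To our knowledge, none of these works gives the bounds in the last row of Table 1.

## 3 Preliminaries

**Objective.** We minimize $f=\mathbb E_xf_x$ on $\mathbb R^d$, starting from a point $w^{\rm in}$ with $f(w^{\rm in})-\inf f\le\Delta$. Unmarked norms are Euclidean. The symbols $c,C,C_1$ and the relation $\lesssim$ involve only universal constants.

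**Forward Evaluation.** For a tangent $u$, a forward evaluation returns

$$D_0f_x(y;u)=\langle\nabla f_x(y),u\rangle\qquad\text{or}\qquad D_\mu f_x(y;u)=\frac{f_x(y+\mu u)-f_x(y-\mu u)}{2\mu}.$$

The case $\mu=0$ is the oracle of [1]. Our evaluation points have densities, so a Lipschitz $f_x$ is almost surely differentiable there.

**Module-Wise Staleness.** The coordinates are partitioned into $K\le d$ groups $\mathcal G(0),\dots,\mathcal G(K-1)$. As in [1], the sample of iteration $t$ passes through the parameters

$$\hat w^t_{\mathcal G(k)}=w^{t-K+1+k}_{\mathcal G(k)},\qquad\text{where } w^r=w^0\text{ for }r<0.$$

**Stationarity.** With $\partial f$ the Clarke subdifferential and $2\le p\le\infty$, define

$$\|\nabla f(w)\|_{\delta,p}=\min\Big\{\|g\|:\ g\in\operatorname{conv}\bigcup_{\|y-w\|_p\le\delta}\partial f(y)\Big\}.$$

The vector $g$ is always measured in the Euclidean norm, and $p=2$ is the usual criterion. Inclusions between balls give

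$$\|\nabla f(w)\|_{\delta d^{1/2-1/p},\,2}\le\|\nabla f(w)\|_{\delta,p}\le\|\nabla f(w)\|_{\delta d^{-1/p},\,\infty}. \tag{2}$$

## 4 IsoFGD

### 4.1 Fixing the Temperature

The noise in an FGD step is nearly isotropic, but its variance depends on the current weights. If that variance were constant, the iterates would resemble a reversible diffusion. Since the last module knows the scalar that multiplies the tangent, it can control the variance by rounding this scalar randomly. When a large derivative uses extra variance, a counter records the excess and later steps use less.

### 4.2 Stochastic IsoFGD Algorithm

Let $\kappa$ be the probability density proportional to $(1-s^2)_+^4$. Throughout, $z$ and $z_t$ denote vectors whose coordinates are independent with density $\kappa$.

**Algorithm 1** IsoFGD

**Initialize:** stepsize $\gamma$, radius $\sigma$, level $B$, spacing $\mu\ge0$, weights $w^0=w^{\rm in}+\sigma z_{-1}$, counter $Q_0=0$.

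For $t=0,\dots,T-1$:

1. Draw $x_t$, $z_t$ and $u_t\sim\mathcal N(0,I)$ independently.
2. Compute $o_t=D_\mu f_{x_t}(\hat w^t+\sigma z_t;u_t)$ in the pipeline.
3. Set $j_t=\max\{\lceil o_t^2/B^2\rceil,\ 2-\min(Q_t,1)\}$ and $Q_{t+1}=Q_t+j_t-2$.
4. Broadcast $b_t=\pm B\sqrt{j_t}$, choosing $+$ with probability $\frac12\big(1+o_t/(B\sqrt{j_t})\big)$.
5. Update $w^{t+1}=w^t-\gamma b_tu_t$ in all modules in parallel.

The rounding is unbiased. Moreover, $j_t\ge1$ and

$$0\le Q_{t+1}\le(Q_t-1+o_t^2/B^2)_+,\qquad\sum_{r<t}b_r^2=B^2(2t+Q_t). \tag{3}$$

### 4.3 Cost of IsoFGD

The pipeline schedule is that of AsyncFGD. Each module can regenerate its parts of $u_t$ and $z_t$ from seeds. The last module stores $Q_t$, and each broadcast consists of a sign and the integer $j_t$.

## 5 Convergence Analysis

The main theorem uses only the bounded-gradient assumption of [1], stated without differentiability.

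**Assumption 5.1.** Every $f_x$ is $\sqrt M$-Lipschitz.

In high dimension, we can use the weaker assumption of [11, 12].

**Assumption 5.2.** Every $f_x$ is $L_x$-Lipschitz, and $\mathbb E L_x^2\le M$.

Fix $\delta>0$ and $\Lambda\ge8$. Run Algorithm 1 with $\sigma=\delta/4$, $B^2=\Lambda M$ and $0\le\mu\le\gamma\sqrt M$. Define

$$G=\sqrt M,\qquad\tau=\gamma B^2,\qquad\theta=\frac{\tau\sqrt d}{\sigma}=\frac{4\gamma\Lambda M\sqrt d}{\delta},\qquad\Delta'=\Delta+\delta\sqrt{dM}.$$

The smoothed objectives are $F_0(w)=\mathbb Ef(w+\sigma z)$ and $F(w)=\mathbb EF_0(w+\mu u)$, where $u\sim\mathcal N(0,I)$. Both are $\lambda$-smooth with $\lambda=C_0G/\sigma$, for a universal $C_0\ge1$ specified in Appendix A. Write $a_t=\nabla F(\hat w^t)$, and let $\mathcal F_t$ be the history before iteration $t$.

**Lemma 5.3 (Gaussian Coupling).** *Under Assumption 5.1, $\mathbb Ee^{\Lambda Q_t/4}\le2$, and every fixed moment of $j_t$ given $\mathcal F_t$ is universally bounded. On an extended probability space,*

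$$b_tu_t=g_t+B\sqrt{j_t}\,N_t, \tag{4}$$

*where $N_t\sim\mathcal N(0,I)$ is independent of $(\mathcal F_t,j_t)$, and*

$$\mathbb E[g_t\mid\mathcal F_t]=a_t,\qquad\mathbb E\|g_t\|^2\le8\,\mathbb E\|a_t\|^2+8\lambda^2\mu^2+CB^2e^{-\Lambda/4}. \tag{5}$$

Thus the part of the noise that grows with $d$ is exactly Gaussian. The next lemma takes the place of a descent lemma.

**Lemma 5.4 (Stationarity of a Diffusion).** *Suppose that $f$ is $G$-Lipschitz, $\theta\le G$ and $\mu\le\sigma$. There is a continuous $V:\mathbb R^d\to[0,M]$ with two properties.*

*(i) For all $w,y\in\mathbb R^d$,*

$$\|\nabla f(w)\|_{\delta,\infty}^2\le2V(y)+2\lambda^2\mu^2d+\lambda^2\|y-w\|_\infty^2.$$

*(ii) Let $Y_0=w^0$ and $dY_s=(-\nabla F(Y_s)+\rho_s)\,ds+\sqrt{2\tau}\,dW_s$, where $W$ is a Brownian motion and $\rho$ is progressively measurable. For every integrable stopping time $\Theta$,*

$$\mathbb E\int_0^\Theta V(Y_s)\,ds\lesssim\Delta'+\theta^2\,\mathbb E\Theta+\mathbb E\int_0^\Theta\|\rho_s\|^2ds.$$

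**Theorem 5.5.** *Let Assumption 5.1 hold and let $\gamma\le c\,\delta/(K\sqrt M)$. For every $T\ge1$, Algorithm 1 satisfies*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(w^t)\|_{\delta,\infty}^2\le C\left[\frac{\Delta+\delta\sqrt{dM}}{\gamma T}+\theta^2+\frac Md\,e^{-\Lambda/2}+\frac{K^2\theta^3}{\Lambda^2d\sqrt M}\right]. \tag{6}$$

**Remark 5.6.** The noise term $\theta^2$ is quadratic in the stepsize, and $K$ enters the bound only through a cubic term. A one-step descent argument for $F$ based on the Hessian trace, in the spirit of [3], leaves a term of order $\theta\sqrt M$. That would give $\epsilon^{-4}$ instead of $\epsilon^{-3}$ below.

In the next two statements, $2\le p\le\infty$ and $\delta_2=\delta d^{1/2-1/p}$. The algorithm is run with per-weight radius $\delta d^{-1/p}$. Its output $\bar w$ is $w^t$ at a uniform index $t<T$, which can be drawn in advance.

**Corollary 5.7.** *Let Assumption 5.1 hold, $0<\epsilon\le\sqrt M$ and $K^2\le d\sqrt M/\epsilon$. With suitable parameters, $\mathbb E\|\nabla f(\bar w)\|_{\delta,p}^2\le\epsilon^2$ after*

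$$T=O\left(\frac{d^{1/2+1/p}\,M\,(\Delta+\delta_2\sqrt M)}{\delta\,\epsilon^3}\Big(1+\log_+\frac M{d\epsilon^2}\Big)\right) \tag{7}$$

*iterations.*

**Theorem 5.8.** *Let Assumption 5.2 hold, $0<\epsilon\le c\sqrt M$ and $d\ge CK^4(M/\epsilon^2)^5$.*

*(a) If $o_t$ is clipped at a suitable level before step 3, then $\mathbb E\|\nabla f(\bar w)\|_{\delta,p}^2\le\epsilon^2$ after the number of iterations in (7). The logarithm vanishes in this regime.*

*(b) Suppose also that $\delta_2\sqrt M\le\Delta\le\delta_2M/\epsilon$. Over all randomized algorithms, with unrestricted memory and sample reuse, the minimax number of sample function values needed to find $w$ with $\|\nabla f(w)\|_{\delta,p}\le\epsilon$ with probability $2/3$ is*

$$\Theta\left(\frac{d^{1/2+1/p}M\Delta}{\delta\,\epsilon^3}\right).$$

The lower bound in (b) follows from Xia and Yuan [12]. The new part is the matching upper bound for $p>2$.

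**Remark 5.9.** If $f$ is $L$-smooth, then $\|\nabla f(w)\|\le\|\nabla f(w)\|_{\delta,2}+L\delta$. Take $p=2$ and $\delta=\epsilon/L$ in Corollary 5.7, with $\epsilon\le L\Delta/\sqrt M$. Up to the logarithm in (7), the gradient norm is then $O(\epsilon)$ after $O(dL\Delta M\epsilon^{-4})$ iterations. Bound (1) gives $O(K^4dL\Delta M\epsilon^{-4})$.

## 6 Limitations and Discussion

This work is theoretical, and the constants have not been optimized. The rounding level requires a bound on $M$. The smoothing bias $\delta_2\sqrt M$ is absorbed into $\Delta$ only when $\delta_2\lesssim\Delta/\sqrt M$, a restriction that the Euclidean bound of [11] avoids.

Optimality is claimed only for the class, oracle and parameter range of Theorem 5.8(b). We do not know whether the low-dimensional logarithm or the restriction on $K$ in Corollary 5.7 is necessary for methods without auxiliary vectors.

## 7 Conclusion

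A random evaluation point and a variance counter let pipelined forward gradient descent converge without smoothness, with the same schedule and no momentum vector. For per-weight Goldstein stationarity at the $\epsilon^{-3}$ rate, they reduce the dimension factor from $d$ to $\sqrt d$.

## References

[1] X. Zhao, H. Zhang, Z. Huo, B. Gu. Accelerated on-device forward neural network training with module-wise descending asynchronism. *NeurIPS*, 2023.

[2] A. G. Baydin, B. A. Pearlmutter, D. Syme, F. Wood, P. Torr. Gradients without backpropagation. arXiv:2202.08587.

[3] S. Malladi et al. Fine-tuning language models with just forward passes. *NeurIPS*, 2023.

[4] S. U. Stich, A. Mohtashami, M. Jaggi. Critical parameters for scalable distributed learning with large batches and asynchronous updates. *AISTATS*, 2021.

[5] H. Mania et al. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM J. Optim.*, 2017.

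[6] A. A. Goldstein. Optimization of Lipschitz continuous functions. *Math. Program.*, 1977.

[7] J. Zhang, H. Lin, S. Jegelka, S. Sra, A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*, 2020.

[8] T. Lin, Z. Zheng, M. I. Jordan. Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization. *NeurIPS*, 2022.

[9] L. Chen, J. Xu, L. Luo. Faster gradient-free algorithms for nonsmooth nonconvex stochastic optimization. *ICML*, 2023.

[10] A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.

[11] G. Kornowski, O. Shamir. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. *JMLR*, 2024.

[12] Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.

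[13] H. Zhang et al. Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls. arXiv:2610.00275.

[14] Y. Zhang, P. Liang, M. Charikar. A hitting time analysis of stochastic gradient Langevin dynamics. *COLT*, 2017.

[15] K. Balasubramanian, S. Chewi, M. A. Erdogdu, A. Salim, M. Zhang. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. *COLT*, 2022.

[16] A. Roy, L. Shen, K. Balasubramanian, S. Ghadimi. Stochastic zeroth-order discretizations of Langevin diffusions for Bayesian inference. arXiv:1902.01373.

[17] SDE approximation of zeroth-order stochastic gradient descent: finite-time error bound and long-time agreement. arXiv:2612.19924.

[18] Stochastic convex optimization with one-point feedback breaking the cubic barrier on every convex body. arXiv:2612.49284.

[19] N. Ding et al. Bayesian sampling using stochastic gradient thermostats. *NeurIPS*, 2014.

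[20] D. Alistarh et al. QSGD: communication-efficient SGD via gradient quantization and encoding. *NeurIPS*, 2017.

[21] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[22] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.

[23] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

[24] L. Wu. A deviation inequality for non-reversible Markov processes. *Ann. Inst. H. Poincaré Probab. Statist.*, 2000.

[25] J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 2013.

## A Appendix

Appendices B to F prove the statements of Section 5 in order. This section collects the tools. Write $\phi=\mathcal N(0,I)$.

**(T1) Gaussian calculus** [21]. For $u\sim\phi$ and an $\ell$-Lipschitz function $h$,

$$\mathbb E[h(u)u]=\mathbb E\nabla h(u),\qquad\operatorname{Var}h\le\mathbb E\|\nabla h\|^2,\qquad\mathbb Ee^{s(h-\mathbb Eh)}\le e^{s^2\ell^2/2}.$$

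**(T2) Transport** [22]. For every law $\nu$, we have $W_2^2(\nu,\phi)\le2\,\mathrm{KL}(\nu\|\phi)\le2\chi^2(\nu\|\phi)$. Optimal couplings can be chosen measurably in a parameter [23, Corollary 5.22].

For the next two facts, let $U\in C^2$ have bounded gradient and Hessian, and let $\pi\propto e^{-U/\tau}$ be a probability measure. Let $Y^\circ$ solve $dY^\circ=-\nabla U(Y^\circ)\,ds+\sqrt{2\tau}\,dW$ with $Y_0^\circ\sim\pi$.

**(T3) Feynman–Kac bound** [24]. Suppose that $\Phi$ is bounded and continuous, and that $\int\Phi\psi^2d\pi\le\tau\int\|\nabla\psi\|^2d\pi$ for all $\psi\in C_c^\infty$. Then $\mathbb E\exp\int_0^S\Phi(Y_s^\circ)\,ds\le1$ for all $S\ge0$.

**(T4) Change of measure.** Let $Y_0\sim\nu$ and $dY=(-\nabla U(Y)+\zeta)\,ds+\sqrt{2\tau}\,dW$, with $\zeta$ progressively measurable. For every measurable path functional $\Psi\ge0$,

$$\mathbb E\Psi(Y)\le\log\mathbb Ee^{\Psi(Y^\circ)}+\mathrm{KL}(\nu\|\pi)+\frac1{4\tau}\mathbb E\int_0^\infty\|\zeta_s\|^2ds.$$

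This is the Donsker–Varadhan inequality combined with Föllmer's entropy bound [25], applied conditionally on $Y_0$ and passed through the solution map of the equation.

**Smoothing bounds.** Let $f$ be $G$-Lipschitz, as it is under either assumption. The kernel $\kappa$ is $C^3$. Under $\kappa$, the functions $\chi_1=\kappa'/\kappa$ and $\chi_2=\kappa''/\kappa$ have mean zero and finite variance. Choose $C_0\ge1$ so that both variances are at most $C_0^2$. Differentiating the kernel gives

$$\partial_i\nabla F_0(y)=-\sigma^{-1}\mathbb E[\nabla f(y+\sigma z)\chi_1(z_i)],\qquad\partial_i^2\nabla F_0(y)=\sigma^{-2}\mathbb E[\nabla f(y+\sigma z)\chi_2(z_i)].$$

The factors belonging to different coordinates $i$ are orthogonal. Apply Bessel's inequality to the first formula and Cauchy–Schwarz to sums of the second. For every $I\subseteq\{1,\dots,d\}$,

$$\|\nabla F_0\|\le G,\qquad\|\nabla^2F_0\|_{\rm F}\le\lambda,\qquad\Big\|\sum_{i\in I}\partial_i^2\nabla F_0\Big\|\le\frac{\lambda\sqrt d}\sigma. \tag{8}$$

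By averaging, (8) also holds for $F$, and $\|\nabla F-\nabla F_0\|\le\lambda\mu\sqrt d$. Clearly $F\ge\inf f$. If $\mu\le\sigma$, then

$$\mathbb EF(w^0)-\inf f\le\Delta+G(2\sigma+\mu)\sqrt d\le\Delta'. \tag{9}$$

## B Proof of Lemma 5.3

**Moments.** Fix $\mathcal F_t$, $x_t$ and $z_t$. The output $o(u)$ is an odd, $G$-Lipschitz function of the tangent. By (T1), $\mathbb Ee^{so}\le e^{s^2M/2}$. Integrating over $s\sim\mathcal N(0,1/(2M))$ gives

$$\mathbb E[e^{o_t^2/(4M)}\mid\mathcal F_t]\le\sqrt2. \tag{10}$$

Since $j_t\le2+o_t^2/B^2$, its conditional moments are bounded. By (3) and (10),

$$\mathbb Ee^{\Lambda Q_{t+1}/4}\le1+\sqrt2\,e^{-\Lambda/4}\,\mathbb Ee^{\Lambda Q_t/4}.$$

The coefficient is below $1/2$, so induction gives $\mathbb Ee^{\Lambda Q_t/4}\le2$. In particular, $\mathbb P(Q_t\ge1)\le2e^{-\Lambda/4}$.

**Coupling.** Condition on $\mathcal F_t$ and put $v_t=\operatorname{sign}(b_t)u_t$. Let $p_j$ be the probability that $j_t=j$, and let $\nu_j$ be the law of $v_t$ given this event. Given $j_t=j$, couple $v_t$ optimally with $N_t\sim\phi$. Set $g_t=B\sqrt{j_t}(v_t-N_t)$. Then (4) holds, $N_t$ is independent of $(\mathcal F_t,j_t)$, and

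$$\mathbb E[\|g_t\|^2\mid\mathcal F_t]=\sum_jB^2j\,p_j\,W_2^2(\nu_j,\phi). \tag{11}$$

**Mean.** Let $\bar o(u)=\mathbb E_{x,z}\,o(u)$. This function is odd, and

$$\nabla\bar o(u)=\tfrac12\big(\nabla F_0(\hat w^t+\mu u)+\nabla F_0(\hat w^t-\mu u)\big).$$

Unbiased rounding and (T1) give $\mathbb E[g_t\mid\mathcal F_t]=\mathbb E[\bar o(u)u]=a_t$. Two applications of the variance bound in (T1), together with (8), give

$$\mathbb E\bar o^2\le\mathbb E\|\nabla F_0(\hat w^t+\mu u)\|^2\le\|a_t\|^2+\lambda^2\mu^2. \tag{12}$$

**Variance.** Since $v_t=\pm u_t$, we have $p_j\nu_j\le2\phi$. Hence (T2) yields

$$p_jW_2^2(\nu_j,\phi)\le2p_j\log(2/p_j)\le4\sqrt{p_j}. \tag{13}$$

For $j\ge3$, (10) gives $p_j\le\sqrt2e^{-\Lambda(j-1)/4}$. These terms contribute $O(B^2e^{-\Lambda/4})$ to (11). When $Q_t\ge1$, the terms $j\le2$ contribute $O(B^2)$, and this event has probability at most $2e^{-\Lambda/4}$.

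It remains to treat $Q_t=0$ and $j=2$. Put $B_2=\sqrt2B$. In this case $j_t=2$ exactly when $|o_t|\le B_2$, so $p_2\ge1/2$. The value $v_t=y$ arises either from $u_t=y$ with a positive sign or from $u_t=-y$ with a negative sign. Because $o$ is odd, $p_2\nu_2$ has density

$$\omega(y)=\mathbb E_{x,z}\big[(1+o(y)/B_2)\,\mathbf 1\{|o(y)|\le B_2\}\big]$$

with respect to $\phi$. Therefore

$$B_2(\omega-1)=\bar o-\mathbb E_{x,z}\big[(B_2+o)\,\mathbf 1\{|o|>B_2\}\big].$$

By (T2), the remaining term of (11) is at most

$$\frac{2B_2^2\operatorname{Var}_\phi\omega}{p_2}\le4B_2^2\,\mathbb E_\phi(\omega-1)^2\le8\,\mathbb E\bar o^2+32\,\mathbb E\big[o^2\mathbf 1\{|o|>B_2\}\big].$$

Integrating the tail bound from (10) shows that the last expectation is at most $\sqrt2(2B^2+4M)e^{-\Lambda/2}$. With (12), this proves (5). ∎

## C Proof of Lemma 5.4

Let $\xi(y)$ be the element of least norm in $\operatorname{conv}\{\nabla F(y'):\|y'-y\|_\infty\le\sigma\}$. This compact convex set varies continuously with $y$, so $\xi$ is continuous. Define

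$$X(y)=\mathbb E\,\xi(y+\sigma z),\qquad V(y)=\mathbb E\|\xi(y+\sigma z)\|^2.$$

**Proof of (i).** If $\|y-w\|_\infty>\sigma$, the last term in (i) is at least $M$ and the claim is immediate. Otherwise, $\xi(y+\sigma z)$ is a convex combination of vectors $\nabla F(y')$ with $\|y'-w\|_\infty\le3\sigma$. Each of them is within $\lambda\mu\sqrt d$ of $\nabla F_0(y')$, which is an average of gradients of $f$ at $\ell_\infty$ distance at most $4\sigma=\delta$ from $w$. Thus

$$\|\nabla f(w)\|_{\delta,\infty}\le\|\xi(y+\sigma z)\|+\lambda\mu\sqrt d.$$

Squaring and averaging over $z$ proves (i).

**Proof of (ii).** *Step 1: a reference measure.* Set

$$R(y)=\tau\sum_{i=1}^d\sqrt{1+(y_i-w_i^{\rm in})^2/\sigma^2},\qquad U=F+R,\qquad\pi\propto e^{-U/\tau}.$$

Then $\|\nabla R\|\le\theta$ and $\int e^{-U/\tau}\le e^{-\inf f/\tau}(2\sigma)^d$. The law $\nu$ of $w^0$ has density at most $(\|\kappa\|_\infty/\sigma)^d$, and $R(w^0)\le\sqrt2\,\tau d$. By (9) and $\tau d=\theta\sigma\sqrt d\le\Delta'$,

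$$\tau\,\mathrm{KL}(\nu\|\pi)\le\Delta'+C\tau d\lesssim\Delta'. \tag{14}$$

*Step 2: a functional inequality.* The vector $\nabla F(y)$ belongs to the set that defines $\xi(y+\sigma z)$. The least-norm property gives $\langle\xi(y+\sigma z),\nabla F(y)\rangle\ge\|\xi(y+\sigma z)\|^2$. Also,

$$\operatorname{div}X(y)=-\sigma^{-1}\,\mathbb E\sum_i\xi_i(y+\sigma z)\chi_1(z_i).$$

Averaging, Jensen's inequality and Cauchy–Schwarz give, respectively,

$$\langle X,\nabla F\rangle\ge V,\qquad\|X\|^2\le V,\qquad\tau|\operatorname{div}X|\le C_0\theta\sqrt V.$$

With $\alpha=C_0^2\theta^2$, it follows that

$$\langle X,\nabla U\rangle-\tau\operatorname{div}X\ge V-2C_0\theta\sqrt V\ge\tfrac34V-4\alpha.$$

For $\psi\in C_c^\infty$, expand $\int\|\tau\nabla\psi-\frac14X\psi\|^2d\pi\ge0$ and integrate the cross term by parts:

$$\tau^2\!\int\|\nabla\psi\|^2d\pi\ge\int\Big[\frac{\langle X,\nabla U\rangle-\tau\operatorname{div}X}4-\frac{\|X\|^2}{16}\Big]\psi^2d\pi\ge\int\Big(\frac V8-\alpha\Big)\psi^2d\pi.$$

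Hence (T3) applies to $\Phi=(V/8-\alpha)/\tau$.

*Step 3: stopping times.* For a path $y$, put

$$I_S(y)=\frac1\tau\int_0^S\Big(\frac{V(y_s)}8-2\alpha\Big)ds,\qquad\Psi=\sup_{S\ge0}I_S\ge0.$$

By (T3), $\mathbb Ee^{I_S(Y^\circ)}\le e^{-\alpha S/\tau}$. Since $\frac d{dS}I_S\ge-2\alpha/\tau$, every path satisfies $e^\Psi\le\frac{2\alpha}\tau\int_0^\infty e^{I_S}dS$. Therefore $\mathbb Ee^{\Psi(Y^\circ)}\le2$.

After time $\Theta$, continue $Y$ with drift $-\nabla U$. Apply (T4) with $\zeta_s=(\rho_s+\nabla R(Y_s))\mathbf 1\{s<\Theta\}$, and use $I_\Theta\le\Psi$:

$$\frac18\,\mathbb E\int_0^\Theta V(Y_s)\,ds\le2\alpha\,\mathbb E\Theta+\tau\log2+\tau\,\mathrm{KL}(\nu\|\pi)+\frac12\,\mathbb E\int_0^\Theta(\|\rho_s\|^2+\theta^2)\,ds.$$

The claim follows from (14) and $\tau\le\Delta'$. ∎

## D Proof of Theorem 5.5

The left side of (6) is at most $M$, so we may assume $\theta\le G$. Put $\beta=\gamma\lambda$. The stepsize condition gives $\beta K\le4C_0c\le1$, and hence $\mu\le\sigma$. The definitions also give

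$$\beta=\frac{C_0\theta}{\Lambda G\sqrt d},\qquad\lambda^2\mu^2d\le\beta^2B^2d=\lambda^2\tau\gamma d\lesssim\theta^2. \tag{15}$$

Write $\operatorname{Av}[X_t]=\frac1T\sum_{t<T}\mathbb EX_t$.

### D.1 Embedding in a diffusion

The conditional law of $(j_t,v_t)$ depends only on $(\hat w^t,Q_t)$, and these pairs determine the iterates. We may therefore construct the algorithm from $w^0$, a Brownian motion $W$ and independent auxiliary uniform variables. Starting from $S_0=0$, repeat the following steps.

1. Draw $j_t$ from its conditional law. Set $h_t=\gamma j_t/2$ and $S_{t+1}=S_t+h_t$.
2. Set $N_t=-(W_{S_{t+1}}-W_{S_t})/\sqrt{h_t}$.
3. Draw $v_t$ given $(j_t,N_t)$ from the coupling of Appendix B.

Let $\mathcal H_s$ be generated by $w^0$, all the auxiliary variables, and $W$ up to time $s$. Each $S_t$ is a stopping time, and $h_t$ is $\mathcal H_{S_t}$-measurable. By the strong Markov property, the construction has the required law. Here $\mathcal F_t\subseteq\mathcal H_{S_t}$ contains only the randomness used before iteration $t$. Equation (4) becomes

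$$w^{t+1}=w^t-\gamma g_t+\sqrt{2\tau}\,(W_{S_{t+1}}-W_{S_t}). \tag{16}$$

Put $q_t=Q_t/2$, so that $h_t=\gamma(1+q_{t+1}-q_t)$. With $n_0=0$ and $a_{-1}=a_0$, define

$$n_{t+1}=(1-\beta)n_t-\gamma(g_t-a_t),$$

$$y_t=w^t-n_t-\gamma q_ta_{t-1},\qquad m_t=\lambda n_t-q_t(a_t-a_{t-1}).$$

The vector $n_t$ filters the noise in $g_t$, and the term containing $q_t$ corrects for the random clock. Substituting (16) gives

$$y_{t+1}-y_t=-h_ta_t+\gamma m_t+\sqrt{2\tau}\,(W_{S_{t+1}}-W_{S_t}).$$

For $s\in[S_t,S_{t+1}]$, set $Z_s=\sqrt{2\tau}(W_s-W_{S_t})$ and

$$Y_s=y_t+(s-S_t)(-a_t+\gamma m_t/h_t)+Z_s.$$

This is a continuous process of the form in Lemma 5.4(ii), with $\rho_s=\nabla F(Y_s)-a_t+\gamma m_t/h_t$. Moreover,

$$\lambda\|Y_s-w^t-Z_s\|\le e_t:=\lambda\|n_t\|+\beta(q_t+j_t)G+\beta\|m_t\|. \tag{17}$$

### D.2 Reduction to three error terms

Define

$$\mathcal C=\operatorname{Av}\|m_t\|^2,\qquad\mathcal S=\operatorname{Av}\|\nabla F(w^t)-a_t\|^2,$$

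$$\mathcal D=\operatorname{Av}\Big[\frac1\gamma\int_{S_t}^{S_{t+1}}\big(\|\nabla F(Y_s)-\nabla F(w^t)\|^2+\lambda^2\|Y_s-w^t\|_\infty^2\big)ds\Big],$$

and let $\mathcal R=\mathcal C+\mathcal S+\mathcal D$. Since $h_t\ge\gamma/2$ and $\mathbb E[h_t\mid\mathcal F_t]\lesssim\gamma$,

$$\mathbb ES_T\lesssim\gamma T,\qquad\mathbb E\int_0^{S_T}\|\rho_s\|^2ds\lesssim\gamma T\,\mathcal R. \tag{18}$$

Integrate Lemma 5.4(i), with $w=w^t$ and $y=Y_s$, over each interval $[S_t,S_{t+1}]$. Then apply Lemma 5.4(ii) with $\Theta=S_T$, together with (15) and (18):

$$\operatorname{Av}\|\nabla f(w^t)\|_{\delta,\infty}^2\lesssim\frac{\Delta'}{\gamma T}+\theta^2+\mathcal R. \tag{19}$$

### D.3 Effect of Gaussian displacements

Let $S\le S'$ be stopping times, let $H=S'-S$, and let $y$ be $\mathcal H_S$-measurable. Let $Z=\sqrt{2\tau}\int_S^{S'}P_s\,dW_s$, where the $P_s$ are adapted coordinate projections. Apply Itô's formula to $\nabla F$ along this integral. The Frobenius bound in (8) controls the martingale part. By the last bound in (8), the drift has norm at most $\lambda\theta$. Hence

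$$\mathbb E\big[\|\nabla F(y+Z)-\nabla F(y)\|^2\mid\mathcal H_S\big]\le\lambda^2\,\mathbb E\big[4\tau H+2\theta^2H^2\mid\mathcal H_S\big]. \tag{20}$$

Let $t_0=(t-K)_+$. Each point $y\in\{w^t,\hat w^t,\hat w^{t-1}\}$ can be written as $w^{t_0}+\sum_{r=t_0}^{t-1}P_r(w^{r+1}-w^r)$, with deterministic coordinate projections $P_r$. Use (16), apply (20) to the Brownian part, and use $\lambda$-smoothness for the rest. With $H=S_t-S_{t_0}$,

$$\mathbb E\big[\|\nabla F(y)-\nabla F(w^{t_0})\|^2\mid\mathcal F_{t_0}\big]\lesssim\lambda^2\,\mathbb E\Big[\tau H+\theta^2H^2+\gamma^2\Big\|\sum_{r=t_0}^{t-1}P_rg_r\Big\|^2\,\Big|\,\mathcal F_{t_0}\Big]. \tag{21}$$

### D.4 Bounding the error terms

Put $\mathcal A=\operatorname{Av}\|a_t\|^2\le M$ and $\mathcal V=\operatorname{Av}\|g_t\|^2$.

*The term $\mathcal C$.* The vectors $g_t-a_t$ are martingale differences, so

$$\mathbb E\|n_{t+1}\|^2\le(1-\beta)\,\mathbb E\|n_t\|^2+\gamma^2\,\mathbb E\|g_t\|^2.$$

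Summing gives $\lambda^2\operatorname{Av}\|n_t\|^2\le\beta\mathcal V$.

Coordinate $i$ of $\hat w^t-\hat w^{t-1}$ is either zero or $-\gamma B\sqrt{j_r}\,v_{r,i}$ for a deterministic index $r$. The variable $|v_{r,i}|$ has the law of $|\mathcal N(0,1)|$. Hölder's inequality and Lemma 5.3 give $\mathbb E[q_t^2j_rv_{r,i}^2]\lesssim1$. Thus $\mathbb E[q_t^2\|a_t-a_{t-1}\|^2]\lesssim\beta^2B^2d$, and (15) yields

$$\mathcal C\lesssim\beta\mathcal V+\theta^2.$$

*The term $\mathcal D$.* Its integrand is at most $2\lambda^2\|Y_s-w^t\|^2\le4e_t^2+4\lambda^2\|Z_s\|^2$. The moment bounds of Lemma 5.3 give

$$\mathcal D\lesssim\operatorname{Av}[j_te_t^2]+\lambda^2\tau\gamma d\operatorname{Av}[j_t^2]\lesssim\beta\mathcal V+\theta^2.$$

*The term $\mathcal S$.* In (21), $\mathbb EH\lesssim\gamma K$ and $\mathbb EH^2\lesssim\gamma^2K^2$. Orthogonality of martingale differences gives

$$\mathbb E\Big\|\sum_rP_rg_r\Big\|^2\le2K\sum_r\mathbb E\|a_r\|^2+2\sum_r\mathbb E\|g_r\|^2.$$

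Each index $r$ occurs for at most $K$ values of $t$. Using $K\le d$ and $\beta K\le1$, we obtain

$$\mathcal S\lesssim\beta^2\big(B^2K+K^2\theta^2+K^2\mathcal A+K\mathcal V\big)\lesssim\theta^2+\beta^2K^2\mathcal A+\beta\mathcal V.$$

Let $\eta=\beta+\beta^2K^2$. Adding the three bounds and applying (5) gives

$$\mathcal R\lesssim\theta^2+\beta B^2e^{-\Lambda/4}+\eta\mathcal A<\infty. \tag{22}$$

### D.5 Closing the estimate

Apply Itô's formula to $F(Y_s)$ up to time $S_T$. By (8), $\tau|\operatorname{tr}\nabla^2F|\le\tau\lambda\sqrt d=C_0\theta G$. With (9),

$$\frac12\,\mathbb E\int_0^{S_T}\|\nabla F(Y_s)\|^2ds\le\Delta'+C_0\theta G\,\mathbb ES_T+\frac12\,\mathbb E\int_0^{S_T}\|\rho_s\|^2ds.$$

Compare $a_t$ with $\nabla F(Y_s)$ through $\nabla F(w^t)$, and use $h_t\ge\gamma/2$ and (18). This gives

$$\mathcal A\lesssim\frac{\Delta'}{\gamma T}+\theta G+\mathcal R.$$

Insert this into (22). When $c$ is small enough, the resulting multiple of $\eta\mathcal R$ can be absorbed on the left. Therefore

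$$\mathcal R\lesssim\frac{\Delta'}{\gamma T}+\theta^2+\beta B^2e^{-\Lambda/4}+(\beta+\beta^2K^2)\,\theta G.$$

Finally, (15) gives

$$\beta B^2e^{-\Lambda/4}\lesssim\theta^2+\frac Mde^{-\Lambda/2},\qquad\beta\theta G\lesssim\theta^2,\qquad\beta^2K^2\theta G=\frac{C_0^2K^2\theta^3}{\Lambda^2dG}.$$

Substitution in (19) proves (6). ∎

## E Proof of Corollary 5.7

Apply Theorem 5.5 with radius $\delta_\infty=\delta d^{-1/p}$, so that $\delta_\infty\sqrt d=\delta_2$. For a large constant $C_1$, choose

$$\Lambda=C_1+2\log_+\frac M{d\epsilon^2},\qquad\gamma=\frac{\epsilon\,\delta_\infty}{4C_1\Lambda M\sqrt d},\qquad T=\Big\lceil\frac{C_1(\Delta+\delta_2G)}{\gamma\epsilon^2}\Big\rceil.$$

Then $\theta=\epsilon/C_1$. The stepsize condition holds because $K\le\sqrt{dG/\epsilon}\le\sqrt d\,G/\epsilon$. The four terms in brackets in (6) are at most $\epsilon^2/C_1$, $\epsilon^2/C_1^2$, $e^{-C_1/2}\epsilon^2$ and $\epsilon^2/C_1^3$. The right side of (6) is therefore at most $\epsilon^2$ for large $C_1$, and (2) completes the proof. ∎

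## F Proof of Theorem 5.8

**Proof of (a).** Let $J=\lceil C_1M/\epsilon^2\rceil$ for a large constant $C_1$. The dimension hypothesis gives $d\ge K^4J^5$. Use the per-weight radius $\delta_\infty=\delta d^{-1/p}$, take $\Lambda=8$, and choose $\gamma$ so that $\theta=G/\sqrt J$. Clip $o_t$ to $[-B\sqrt J,B\sqrt J]$. Then $\beta=C_0/(8\sqrt{dJ})\le1$, and

$$\beta J^2M+\beta^2K^4J^4M+\beta^2JM\log(2d)\lesssim M/J=\theta^2. \tag{23}$$

*Counter.* By (T1), $\mathbb E[o_t^2\mid\mathcal F_t]\le M$. Hence $1\le j_t\le J$ and $\mathbb E[j_t\mid\mathcal F_t]\le3$. After clipping, $X_t=o_t^2/B^2$ lies in $[0,J]$ and has conditional mean at most $1/8$. Since $e^s\le1+2s$ on $[0,1]$,

$$\mathbb E[e^{(X_t-1)/J}\mid\mathcal F_t]\le e^{-3/(4J)}\le1-\frac1{2J}.$$

For $s\ge-1$ we have $e^{s_+/J}\le e^{s/J}+1/J$. Thus (3) gives

$$\mathbb Ee^{Q_{t+1}/J}\le\Big(1-\frac1{2J}\Big)\mathbb Ee^{Q_t/J}+\frac1J.$$

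By induction, $\mathbb Ee^{Q_t/J}\le2$, so $\mathbb Eq_t^2\lesssim J^2$.

*Coupling.* Use the coupling of Appendix B. Equations (11) and (13) require no tail assumption, and they give $\mathbb E[\|g_t\|^2\mid\mathcal F_t]\lesssim J^2M$.

Clipping introduces a bias. For fixed $(x,z)$, the part of $o(u)$ removed by clipping has gradient $\nabla o\,\mathbf 1\{|o|>B\sqrt J\}$ almost everywhere. By (T1) and Markov's inequality,

$$\big\|\mathbb E[g_t\mid\mathcal F_t]-a_t\big\|\le\mathbb E_{x,z}\big[L_x\,\mathbb P_u(|o|>B\sqrt J)\big]\le\frac M{B\sqrt J}\le\theta.$$

Sections D.1 to D.3 use only the coupling (4), the bounds $j_t\ge1$ and $\mathbb E[j_t\mid\mathcal F_t]\lesssim1$, and the hypotheses of Lemma 5.4. All of these hold here, so (17) and (19)–(21) remain valid. It suffices to show that $\mathcal R\lesssim\theta^2$.

*The terms $\mathcal S$ and $\mathcal C$.* We have $\lambda n_t=-\beta\sum_{r<t}(1-\beta)^{t-1-r}(g_r-a_r)$. Separating the bias from the martingale part gives

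$$\lambda^2\,\mathbb E\|n_t\|^2\lesssim\theta^2+\beta J^2M\lesssim\theta^2.$$

In (21), $H\le\gamma KJ$, so the right side is $O(\beta^2K^2J^2M)$ almost surely. This gives $\mathcal S\lesssim\theta^2$. Also, $q_t\le q_{t_0}+KJ$, and this bound is $\mathcal F_{t_0}$-measurable. Applying (21) to $\hat w^t$ and $\hat w^{t-1}$ yields

$$\mathbb E\big[q_t^2\|a_t-a_{t-1}\|^2\big]\lesssim\beta^2K^4J^4M\lesssim\theta^2.$$

Thus $\mathcal C\lesssim\theta^2$.

*The term $\mathcal D$.* Let $\bar e_t$ be the quantity $e_t$ in (17) with $j_t$ replaced by $J$. It is $\mathcal F_t$-measurable, and the bounds above give $\mathbb E\bar e_t^2\lesssim\theta^2$. Up to a constant, the integrand of $\mathcal D$ is at most

$$\bar e_t^2+\|\nabla F(w^t+Z_s)-\nabla F(w^t)\|^2+\lambda^2\|Z_s\|_\infty^2.$$

Condition on $\mathcal H_{S_t}$. By (20), the second term has mean $O(\beta^2J^2M)$. Each coordinate of $Z_s$ is Gaussian with variance at most $\tau\gamma J$, so the third term has mean $O(\beta^2JM\log(2d))$. Integrating and using $\mathbb E[h_t\mid\mathcal F_t]\lesssim\gamma$ and (23) gives $\mathcal D\lesssim\theta^2$.

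By (19) and (2),

$$\mathbb E\|\nabla f(\bar w)\|_{\delta,p}^2\lesssim\frac{\Delta+\delta_2G}{\gamma T}+\frac MJ,\qquad\text{where }\gamma=\frac{\delta_\infty}{32\,G\sqrt{dJ}}.$$

Taking $T=\lceil C_1(\Delta+\delta_2G)/(\gamma\epsilon^2)\rceil$ proves (a).

**Proof of (b).** For the upper bound, apply (a) with $\mu>0$ and accuracy $\epsilon/2$, and use Markov's inequality. Each iteration uses two function values.

For the lower bound, we use the stochastic Goldstein lower bound of [12, Section 2], which states the following. Let $B_*=\min\{\Delta\epsilon/\delta_2,M\}$, and suppose that

$$\epsilon^2\le cB_*,\qquad d\ge C\frac{B_*}{\epsilon^2}\log\Big(2+\frac{B_*M}{\epsilon^4}\Big).$$

Then, under Assumption 5.2, finding $w$ with $\|\nabla f(w)\|_{\delta_2,2}\le\epsilon$ with probability $2/3$ requires $\Omega(dMB_*/\epsilon^4)$ function values, even with sample reuse.

In the range of (b), $B_*=\Delta\epsilon/\delta_2$ lies in $[\epsilon G,M]$, so both hypotheses hold. By (2), every point with $\|\nabla f(w)\|_{\delta,p}\le\epsilon$ also satisfies $\|\nabla f(w)\|_{\delta_2,2}\le\epsilon$. The number of function values is therefore

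$$\Omega\Big(\frac{dM\Delta}{\delta_2\,\epsilon^3}\Big)=\Omega\Big(\frac{d^{1/2+1/p}M\Delta}{\delta\,\epsilon^3}\Big).\qquad∎$$
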